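# On local times, minimum entropy centering and estimation of irregular densities from functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the marginal densities of a process $X(t)=\mu(t)+e(t)$ from $n$ independent curves recorded at $m$ equally spaced times, when both $\mu$ and the common density $f$ of the variables $e(t)$ are unknown. The curves are centered so as to minimize the entropy of their pooled occupation density. Suppose that $\mu$ is bounded, that $f$ has compact support, and that the density of $X(t)$ given the past up to time $s$ is at most $A(t-s)^{-a}$.

If $a<1$ and the grid is fine enough, the time-averaged squared Hellinger risk is of order $(\log n)/n$ for every smoothness $0<\alpha<1$ of $\sqrt f$, however small, and of order $1/n$ for $\alpha=1$. The increments of $\mu$ are then estimated as well as if $f$ were known, up to a logarithmic factor in Hellinger loss. This can be much faster than $n^{-1/2}$. We also determine the minimax rate for the densities for every $m$ and every $a\ne1$. The upper bounds follow from an oracle inequality that needs no stationarity and also covers an unknown scale function.

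## 1. Introduction.

In functional data analysis each individual contributes a curve, usually recorded on a fine grid. An irregular curve crosses the levels in its range many times, so it says much more about a marginal density than a single observation does. Castellana and Leadbetter [8] showed that, for this reason, the density of a stationary process in continuous time can be estimated at the parametric rate. Bosq and Davydov [6] related this to local times, and Blanke and Bosq [5] studied intermediate rates.

Llop, Forzani and Fraiman [15] carried the idea over to $n$ independent trajectories of
$$X(t)=\mu(t)+e(t),\qquad t\in(0,1],\tag{1}$$
where $e(t)$ has mean zero and the same unknown density $f$ for every $t$. For constant $\mu$ they obtained the rate $\sqrt n$. For general $\mu$ they subtracted the sample mean and assumed that $f$ is Lipschitz. The conditions of their Theorem 4 on the pointwise rate $v_n$ imply $v_n^2|\bar e_n(t)|\to0$, and hence allow only $v_n=o(n^{1/4})$.

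We ask whether irregularity of the curves can replace smoothness of the density when the mean is unknown. Centering by the sample mean blurs all the detail of $f$ below the scale $n^{-1/2}$. To keep that detail we must locate $\mu(t)$ more precisely, and this seems to require knowing the detail already. Neighboring times are of no direct help, since we do not assume that $\mu$ is smooth.

We show that the two problems can be solved together. Suppose that $X(t)\in\mathbb R^d$, that $\mu$ is bounded, and that $\sqrt f$ has compact support and $L^2$-smoothness $\alpha\in(0,1]$. Suppose also that the density of $X(t)$ given the past up to time $s$ is at most $A(t-s)^{-a}$, with $a<1$. With $m$ observations per curve, the minimax squared Hellinger risk, averaged over the observation times, is of order
$$\frac{1+(1-\alpha)\log n}{n}+(nm)^{-2\alpha/(2\alpha+d)}.$$
The first term cannot be avoided even when $f$ is known. On a fine grid, therefore, ignorance of $f$ does not affect the minimax rate. For $a>1$ the rate is polynomially slower.

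The same estimator gives a result about the mean function, for which the usual benchmark on fine grids is $n^{-1/2}$ (Cai and Yuan [7]). Under the conditions above, and on a fine grid, the increments of $\mu$ attain Le Cam's two-point bound for *known* $f$, up to a logarithm in the Hellinger loss. For a single independent sample, adaptation to an unknown regular symmetric density goes back to Stone [17]. The recent results for irregular densities use shape constraints: Compton and Valiant [9] treat mixtures of symmetric log-concave densities with a common center, and Wang and Gao [20] treat symmetric unimodal densities with monotone hazard rate. It is shown in [9] that symmetry and unimodality alone do not suffice. In our different sampling scheme no shape constraint is needed.

The criterion we minimize is known in other fields. Entropy minimization was used for regression by Wolsztynski, Thierry and Pronzato [21] and for image alignment by Learned-Miller [14]. Wang, Vemuri, Rangarajan and Eisenschenk [19] used its Jensen–Shannon form to register point sets. The closest statistical theory we know concerns shifted copies of a signal in independent Gaussian noise. There Romanov, Bendory and Ordentlich [16] found a logarithmic signal-to-noise threshold for random signals; see also Dou, Fan and Zhou [10].

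Our contribution is the risk analysis for dependent observations of an irregular density. We have only $n$ independent curves, while both the number of unknown shifts and the effective dimension of $f$ may greatly exceed $n$. The proof conditions on the past at dyadic lags, as in Lê's stochastic sewing lemma [13]. It combines this with mutual information bounds [22], their chained versions [1, 24], Gaussian perturbation as in [2], and Zhang's treatment of the likelihood [23].

Section 2 defines the estimator and gives the upper bounds. Section 3 gives the minimax rates, Section 4 treats the mean function, and Section 5 contains examples. The proofs are collected in the Appendix.

## 2. Estimating the density function by minimum entropy.

Let $X_1,\dots,X_n$ be independent copies of an $\mathbb R^d$-valued process $X$, observed at $t_k=k/m$, $1\le k\le m$. Let $f_k$ be the density of $X(t_k)$. We write $|x|$ for the $\ell^1$ norm, $\lambda$ for Lebesgue measure, and
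$$H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \mathrm{KL}(p,q)=\int p\log(p/q).$$
The risk of an estimator is
$$\mathcal R=\frac1m\sum_{k=1}^mE\,H^2(\hat f_k,f_k).$$
Since $\|p-q\|_1\le2H(p,q)$, it also controls the $L^1$ error.

For a diffeomorphism $\theta$ of $\mathbb R^d$, let $\theta p$ be the density of $\theta(Z)$ when $Z$ has density $p$. Translation by $u$ is denoted by $T_u$. The regularity of a density is measured by
$$\omega_f(u)=H(f,T_uf),\qquad \bar\omega_f(h)=\sup_{|u|\le h}\omega_f(u).$$
For every density $f$, the function $\omega_f$ is continuous, even and subadditive.

Fix $h>0$ and a finite set $\Theta$ of diffeomorphisms. Let $K_h(x)=(2h)^{-d}e^{-|x|/h}$. For $\boldsymbol\theta=(\theta_1,\dots,\theta_m)\in\Theta^m$ put
$$\tilde f_k=\frac1n\sum_{i=1}^nK_h(\cdot-X_i(t_k)),\qquad g_{\boldsymbol\theta}=\frac1m\sum_{k=1}^m\theta_k^{-1}\tilde f_k .$$
Breaking ties in a fixed order, define
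$$\hat{\boldsymbol\theta}=\arg\min_{\boldsymbol\theta\in\Theta^m}\frac1m\sum_{k=1}^m\mathrm{KL}(\theta_k^{-1}\tilde f_k,g_{\boldsymbol\theta}),\qquad \hat f_k=\hat\theta_k\,g_{\hat{\boldsymbol\theta}}.\tag{2}$$
If $\theta_k=T_{u_k}$, then $g_{\boldsymbol\theta}$ is the smoothed occupation density of the centered curves $X_i(t_k)-u_k$. The criterion then differs from the entropy $-\int g_{\boldsymbol\theta}\log g_{\boldsymbol\theta}$ by a term that does not depend on $\boldsymbol\theta$.

### 2.1. Oracle inequality and rates of convergence.

We will use the following hypotheses.

**H1** There is a nonincreasing function $\kappa:(0,1]\to(0,\infty)$ such that every $X(t)$ has a density bounded by $\kappa(1)$ and, for $s<t$ and Borel sets $F$,
$$P\big(X(t)\in F\mid X(r),\,r\le s\big)\le\kappa(t-s)\lambda(F)\quad\text{a.s.}$$

**H2** $\kappa(\tau)=A\tau^{-a}$, where $a>0$ and $a\ne1$. We put $d_a=d\max(0,1-1/a)$.

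**H3** Model (1) holds, $|\mu(t)|\le1$ for all $t$, and $f$ is supported in $[-1,1]^d$.

**H4** $X(t)=\mu(t)+\Sigma(t)e(t)$, where $\mu(t)$ and the matrix $\Sigma(t)$ are deterministic and $e(t)$ has density $f$ for all $t$. The quantities $|\mu(t)|$, $\|\Sigma(t)\|$, $\|\Sigma(t)^{-1}\|$ and $\int e^{|x|/B}f(x)\,dx$ are at most $B$. Here $\|\cdot\|$ is the operator norm.

**H5** $\omega_f(u)\ge c_0\min(|u|,1)^\gamma$ for all $u$, where $c_0>0$ and $0<\gamma\le1$.

H1 is a local nondeterminism condition in the spirit of Berman [3]. For a Markov process it is a bound on the marginal and transition densities. In general it is stronger than a bound on bivariate densities such as that in [8]. If $\kappa$ is integrable and $X$ is measurable, it implies that $X$ has a square integrable local time [11]. Notice that $d_a=0$ when $a<1$.

Under H3, hypothesis H5 always holds with $\gamma=1$ and $c_0=1/(3d)$. Indeed, for $u\neq0$ and $N=\lceil2d/|u|\rceil$ we have $\sqrt2=\omega_f(Nu)\le N\omega_f(u)$.

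Let $f_k^h=K_h*f_k$ and $\Gamma=\{\theta'\circ\theta^{-1}:\theta,\theta'\in\Theta\}$. Our first theorem involves four quantities:
$$\Delta=\inf_{g,\boldsymbol\theta}\frac1m\sum_{k=1}^m\mathrm{KL}(f_k^h,\theta_kg),\qquad \Lambda=\max_{k,l}\,\log\sum_{\eta\in\Gamma}\exp\Big(-\frac n{32}H^2(\eta f_l^h,f_k^h)\Big),$$
$$V=\max_k\int nf_k^h\log\Big(1+\frac1{nf_k^h}\Big),\qquad D=\frac1{\sqrt{mh^d}}+3\int_0^1\sqrt{\frac{\min(\kappa(\tau),h^{-d})}{\tau}}\,d\tau .$$
The infimum is over all densities $g$ and all $\boldsymbol\theta\in\Theta^m$. Thus $\Delta$ measures how far the marginals are from having a common shape. The quantity $\Lambda\le2\log\#\Theta$ is the cost of choosing one transformation, and $V$ is an effective volume of the support.

**Theorem 1. Oracle inequality.** *Under H1, for all $n,m\ge1$, all $h>0$ and every finite $\Theta$,*
$$\frac1m\sum_{k=1}^mE\,H^2(\hat f_k,f_k^h)\le4\Delta+\frac{16\Lambda+4V(1+32D^2)}{n}.$$

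**Remark 1.** The theorem assumes neither stationarity nor mixing. Under H2 with $a<1$, $D$ is bounded whenever $m\ge h^{-d}$. In that case optimizing over all densities costs only $O(V/n)$.

From now on $c$ and $C$ denote positive constants depending only on $d$ and on the constants in the hypotheses of the statement concerned. They never depend on $n$, $m$ or $h$.

**Theorem 2. Unknown mean.** *Assume H1–H3 and H5. Let $n\ge2$, $0<h\le1/(2\log n)$ and $\Theta=\{T_u:u\in h\mathbb Z^d,\ |u|\le1\}$. Then*
$$\mathcal R\le C\Big[\bar\omega_f(h)^2+\frac{\log(2+n^{-1/(2\gamma)}/h)}{n}+\frac1{nmh^d}+\frac1{nh^{d_a}}\Big].\tag{3}$$

For H4, consider the maps $x\mapsto u+Sx$ with $|u|,\|S\|,\|S^{-1}\|\le B$, with the distance $|u-u'|+\|S-S'\|$. Let $\Theta$ be a maximal $h/\sqrt n$-separated set of such maps.

**Theorem 3. Unknown mean and scale.** *Assume H1, H2 and H4. With this $\Theta$, for $n\ge2$ and $0<h\le1/(2\log n)$,*
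$$\mathcal R\le C\Big[\bar\omega_f(h)^2+\frac{\log(n/h)}n+(\log n)^d\Big(\frac1{nmh^d}+\frac1{nh^{d_a}}\Big)\Big].$$
*The factor $(\log n)^d$ can be omitted if $f$ is supported in $[-1,1]^d$.*

**Remark 2.** A variant of the estimator satisfies (3) at each fixed observation time $t_l$, with the logarithm replaced by $\log(2/h)$. By Birgé [4], from $n$ independent observations with density $p$ one can select $\hat q$ in any finite set $\mathcal Q$ of densities so that
$$EH^2(\hat q,p)\le C\Big[\min_{q\in\mathcal Q}H^2(q,p)+\frac{1+\log\#\mathcal Q}n\Big].$$
Compute (2) from half of the curves. Apply this rule to the other half at time $t_l$, with $\mathcal Q=\{T_ug_{\hat{\boldsymbol\theta}}:u\in h\mathbb Z^d,\ |u|\le3\}$. This set contains a density within Hellinger distance $\min_kH(\hat f_k,f_k)+d\,\bar\omega_f(h)$ of $f_l$, which proves the assertion.

## 3. Minimax rates of convergence.

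In this section we show that Theorem 2 gives the optimal rate, including the logarithm. For $0<\alpha\le1$, let $\mathcal P$ be the class of processes satisfying H1–H3 and
$$\omega_f(u)\le L|u|^\alpha\quad\text{for all }u.\tag{4}$$
This is an $L^2$ Hölder condition on $\sqrt f$. For $\alpha\le1/2$ it allows jumps.

**Theorem 4. Minimax rate.** *Fix $d$, $0<\alpha\le1$ and $a\ne1$. Suppose that $A$ and $L$ exceed a constant depending only on $d$. There is $n_0$ such that, uniformly in $n\ge n_0$ and $m\ge1$,*
$$\inf_{\hat f}\sup_{\mathcal P}\mathcal R\ \asymp\ \frac{1+(1-\alpha)\log n}{n}+(nm)^{-\frac{2\alpha}{2\alpha+d}}+n^{-\frac{2\alpha}{2\alpha+d_a}}.\tag{5}$$
*The estimator of Theorem 2 attains this rate with*
$$h=\max\{(nm)^{-1/(2\alpha+d)},\,n^{-1/(2\alpha+d_a)}\}.$$
*For a suitable density $f$, depending on $n$, the first term in (5) remains a lower bound when $f$ is known.*

**Remark 3.** For $a<1$ the last term in (5) is $1/n$. For $a>1$ it is polynomially larger, however fine the grid. Thus $a=1$ is the threshold of irregularity for nearly parametric rates.

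**Remark 4.** If $a<1$, the choice $h=m^{-1/d}$ uses none of $a,A,\alpha,L$. When $\log m=O(\log n)$, inequality (3) shows that it is rate optimal simultaneously for all $\alpha<1$ such that $m\ge n^{d/(2\alpha)}$. For $\alpha<1$ and compactly supported $f$, Theorem 3 shows that the rate (5) is also attained with an unknown scale function.

**Remark 5.** Some uniform modulus of continuity is necessary. If (4) is dropped, the proof of Theorem 4 shows that the minimax risk exceeds a positive constant for all $n$ and $m$, even when $f$ is known.

## 4. Estimating the mean function.

For the estimator of Theorem 2 write $\hat\theta_k=T_{\hat\mu_k}$, and put $\mu_k=\mu(t_k)$. Entropy is invariant under a common translation, so the criterion determines the mean only up to an additive constant. We therefore assess the increments, through
$$\mathcal M(\hat\mu)=\frac1{m^2}\sum_{k,l=1}^mE\,\omega_f\big((\hat\mu_k-\hat\mu_l)-(\mu_k-\mu_l)\big)^2 .$$
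This loss is on the scale of the two-point bound, since a shift $u$ with $n\,\omega_f(u)^2$ small cannot be reliably detected from $n$ observations.

**Theorem 5. Adaptation to the error density.** *Assume H1–H3 with $a<1$, and let $m\ge2$.*

*(i) Suppose that (4) holds, $n\ge100$, $m\ge n^{d/(2\alpha)}$ and $h=n^{-1/(2\alpha)}$. Then*
$$\mathcal M(\hat\mu)\le4\mathcal R\le C\,\frac{\log n}n .$$
*If H5 holds with $\gamma=\alpha$, the last bound improves to $C/n$.*

*(ii) Let $f$ be any bounded density on $[-1,1]^d$ with mean zero, and let $A\ge2\|f\|_\infty$. For every estimator, even one that uses $f$, the supremum of $\mathcal M$ over the processes satisfying H1–H3 with error density $f$ is at least $1/(64n)$.*

*(iii) If H5 holds, the sample mean $\bar X_n$ satisfies $\mathcal M(\bar X_n)\ge cn^{-\gamma}$. Moreover, every estimator of the form $\hat f_k=\hat g(\cdot-\bar X_n(t_k))$, with $\hat g$ an arbitrary data-dependent density, has $\mathcal R\ge cn^{-\gamma}$.*

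**Remark 6.** In the first bound of (i), $\alpha$ need only be a lower bound on the smoothness, and it may be arbitrarily small. If $\omega_f(u)\asymp\min(|u|,1)^\alpha$, the second bound says that a typical increment has error $O_P(n^{-1/(2\alpha)})$. For $\alpha<1$ this is faster than $n^{-1/2}$. By (iii), centering by the sample mean is then polynomially suboptimal for every such process, whichever density estimator is applied to the residuals.

## 5. Examples.

**Example 1.** Let $e$ be stationary Brownian motion reflected in $[-1,1]$, and let $|\mu|\le1$. Then $a=1/2$, $f$ is uniform, and $\omega_f(u)^2=\min(|u|,2)$. For $m\ge n$ and $h=1/n$, Theorem 5 gives $\mathcal R=O(1/n)$, and the increments of $\mu$ have mean absolute error $O(1/n)$. After centering by the sample mean, both quantities are at least of order $n^{-1/2}$.

**Example 2.** Let $W$ be a Wiener process and $e(t)=W(t)/\sqrt t$, as in the simulations of [15]. The variance of $e(t)$ given the past up to $s$ is $(t-s)/t\ge t-s$, so again $a=1/2$. With unknown mean and scale functions as in H4, Theorem 3 gives $\mathcal R=O((\log n)/n)$ for $h=n^{-1/2}$ and $m\ge\sqrt n$.

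**Example 3.** Every bounded density $f$ is compatible with every exponent $a$. Let $U_0$ be uniform on $[0,1]$ and independent of $W$. For $v\ge1$ set
$$U(t)=2\operatorname{dist}\Big(U_0+v\sqrt{2a}\int_0^t(t-r)^{a-1/2}\,dW(r),\ \mathbb Z\Big).$$
Each $U(t)$ is uniform on $[0,1]$. A normal variable with standard deviation $\sigma$, reduced modulo one, has a density that differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2j^2\sigma^2}\le1/\sigma$. Hence the density $p$ of $U(t)$, given $U_0$ and $W$ up to time $s$, satisfies
$$|p-1|\le v^{-1}(t-s)^{-a}.\tag{6}$$
Let $\Psi:[0,1]\to\mathbb R^d$ be a Borel map carrying the uniform law to $f$. Then $e(t)=\Psi(U(t))$ has density $f$ and satisfies H1 with $\kappa(\tau)=2\|f\|_\infty\tau^{-a}$. If $d=1$ and $f$ is supported in $[-1,1]$ and positive in its interior, taking $\Psi$ to be the quantile function gives continuous trajectories.

## 6. Conclusions.

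For model (1) with a bounded mean and compactly supported errors, we have found the minimax Hellinger rate for smoothness $0<\alpha\le1$ and irregularity exponent $a\ne1$. When $a<1$ and the grid is fine, any positive smoothness gives the parametric rate up to a logarithm. For $\alpha<1$ this logarithm is necessary, and it is the price of locating the curves. Irregularity of $f$ then helps in estimating the increments of $\mu$.

Several questions remain open. We have not determined the exact rate at $a=1$, nor whether a bound on bivariate densities can replace H1. Our lower bounds concern finite grids of any size, and not continuous observation. Finally, (2) is a global minimization over a finite set, and we do not claim that it can be computed in polynomial time.

## Appendix A.

We write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information. We use their chain rules, the bound $I(S;Z)\le E\,\mathrm{KL}(P_{S|Z},Q)$ for any fixed law $Q$, and the Donsker–Varadhan inequality
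$$\int G\,dP\le\mathrm{KL}(P,Q)+\log\int e^G\,dQ.\tag{A.1}$$

Let $\Phi(z)=(1+z)/2$ for $z\ge0$ and $\Phi(z)=e^z/2$ for $z<0$, and put $\phi=\log\Phi$. The derivatives $\phi'$ and $\Phi'$ are Lipschitz with constants $1$ and $1/2$. So for a centered variable $\zeta$,
$$\phi(z)\le E\phi(z+\zeta)+\tfrac12E\zeta^2,\qquad E\Phi(z+\zeta)\le\Phi(z)+\tfrac14E\zeta^2.\tag{A.2}$$
For a diffeomorphism $\eta$, let $O_\eta s=|\det\nabla\eta^{-1}|^{1/2}\,s\circ\eta^{-1}$. This is an orthogonal operator on $L^2(\mathbb R^d)$, and $O_\eta\sqrt p=\sqrt{\eta p}$. Put $w_k=f_k^h+1/n$.

Theorem 1 rests on the following lemma, in which the random objects may depend on the whole sample.

**Lemma 6.** *Assume H1 and $V<\infty$. Let $s\ge0$ be a data-dependent unit vector of $L^2$, and let $\eta_1,\dots,\eta_m$ be data-dependent diffeomorphisms taking finitely many values. For a deterministic $s_0\in L^2$ put $\rho=E\|s-s_0\|^2$. Then*
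$$\frac1{nm}\sum_{i,k}E\phi\Big(\Big\langle\frac{K_h(\cdot-X_i(t_k))}{\sqrt{w_k}},O_{\eta_k}s\Big\rangle\Big)\le\frac1m\sum_kE\phi\Big(\Big\langle\frac{f_k^h}{\sqrt{w_k}},O_{\eta_k}s\Big\rangle\Big)+\frac1{nm}\sum_k\mathrm{Ent}(\eta_k)+D\sqrt{\frac{2\rho V}n}.$$

PROOF OF LEMMA 6. *Step 1. Dyadic lags.* Let $\mathcal X_k$ be the observations of all the curves at $t_1,\dots,t_k$, with $\mathcal X_k$ empty for $k\le0$. Put $\ell_0=0$ and $\ell_j=2^{j-1}$ for $j\ge1$. Let $J$ be the first index with $\ell_J\ge m$. For $0\le j\le J$ define
$$q_{ik}^j=\frac{E[K_h(\cdot-X_i(t_k))\mid\mathcal X_{k-\ell_j}]}{\sqrt{w_k}},\qquad z_{ik}^j=\langle q_{ik}^j,O_{\eta_k}s\rangle\ge0,\qquad F_j=\frac1{nm}\sum_{i,k}E\phi(z_{ik}^j).$$
We must bound $F_0-F_J$. By independence, $q_{ik}^j$ depends only on the $i$th curve.

Let $\kappa_0=h^{-d}$ and $\kappa_j=\min(\kappa(\ell_j/m),h^{-d})$ for $1\le j<J$. By H1, the numerator of $q_{ik}^j$ is at most $\kappa_j$, and its expectation is $f_k^h$. Since $y/(1+y)\le y\log(1+1/y)$,
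$$E\|q_{ik}^j\|^2\le\kappa_j\int\frac{f_k^h}{w_k}\le\kappa_jV,\qquad j<J.\tag{A.3}$$
Also $\|q_{ik}^j\|^2\le nh^{-d}$ and $|\phi(z)|\le1+|z|$, which gives the integrability needed below. Moreover,
$$\sum_{j=0}^{J-1}\sqrt{\kappa_j\ell_{j+1}/m}\le D.\tag{A.4}$$
Indeed, the first term is $(mh^d)^{-1/2}$. For $j\ge1$, monotonicity of $\kappa$ shows that the $j$th term is at most $\sqrt2/(2-\sqrt2)<3$ times the part of the integral in $D$ over $[\ell_j/(2m),\ell_j/m]$.

*Step 2. Noisy copies of $s$.* Identify $L^2$ with $\ell^2$ through an orthonormal basis. For $j<J$ choose $\sigma_j>0$ and put $Y_j=s+\sigma_jG_j\in\mathbb R^{\mathbb N}$. Here the $G_j$ are sequences of independent standard normal variables, independent of each other and of the data.

For $q\in\ell^2$ and $y\in\mathbb R^{\mathbb N}$, let $\langle q,y\rangle=\sum_rq_ry_r$ if the series converges, and $0$ otherwise. Given the data, $\langle q,Y_j\rangle$ is normal with mean $\langle q,s\rangle$ and variance $\sigma_j^2\|q\|^2$.

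Write $\bar Y_j=(Y_j,\dots,Y_{J-1})$, with $\bar Y_J$ empty. Comparison with the Gaussian law centered at $s_0$ gives
$$I(\bar Y_j;\mathcal X_m)\le\sum_{j'=j}^{J-1}\frac{\rho}{2\sigma_{j'}^2}.\tag{A.5}$$

*Step 3. One lag.* Fix $j<J$ and $k$. Write $O=O_{\eta_k}$, $\mathcal X^+=\mathcal X_{k-\ell_j}$, $\mathcal X^-=\mathcal X_{k-\ell_{j+1}}$ and
$$I_{jk}=I\big((\bar Y_j,\eta_k);\mathcal X^+\mid\mathcal X^-\big).$$
By (A.2) and (A.3),
$$\sum_iE\phi(z_{ik}^j)\le E\sum_i\phi(\langle O^*q_{ik}^j,Y_j\rangle)+\tfrac n2\sigma_j^2\kappa_jV.\tag{A.6}$$

Redraw $\mathcal X^+$ from its conditional law given $\mathcal X^-$, and let $q_i'$ be the resulting value of $q_{ik}^j$. Let $E'$ denote integration over this redraw alone, so that $s$, $O$ and $Y_j$ keep their original values. Under $E'$ the $q_i'$ are independent, and $E'q_i'=q_{ik}^{j+1}$.

Apply (A.1) with $P$ the law of $\mathcal X^+$ given $(\mathcal X^-,\bar Y_j,\eta_k)$ and $Q$ its law given $\mathcal X^-$. Taking expectations, we get
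$$E\sum_i\phi(\langle O^*q_{ik}^j,Y_j\rangle)\le I_{jk}+\sum_iE\log E'\Phi(\langle O^*q_i',Y_j\rangle).\tag{A.7}$$
In each term of the last sum, condition on the data and use Jensen's inequality to move the expectation over $G_j$ inside the logarithm. By (A.2), the term is at most
$$E\log E'\Big[\Phi(\langle q_i',Os\rangle)+\tfrac14\sigma_j^2\|q_i'\|^2\Big].$$
Now $\langle q_i',Os\rangle\ge0$ and $\Phi$ is affine on $[0,\infty)$. Hence $E'\Phi(\langle q_i',Os\rangle)=\Phi(z_{ik}^{j+1})\ge1/2$. Since $EE'\|q_i'\|^2=E\|q_{ik}^j\|^2$, the last display is at most $E\phi(z_{ik}^{j+1})+\frac12\sigma_j^2\kappa_jV$. Combining this with (A.6) and (A.7) and averaging over $k$ gives
$$F_j-F_{j+1}\le\frac1{nm}\sum_kI_{jk}+\sigma_j^2\kappa_jV.\tag{A.8}$$

*Step 4. Summing the information.* By the chain rule $I_{jk}=I'_{jk}+I''_{jk}$, where
$$I'_{jk}=I(\bar Y_j;\mathcal X_{k-\ell_j}\mid\mathcal X_{k-\ell_{j+1}}),\qquad I''_{jk}=I(\eta_k;\mathcal X_{k-\ell_j}\mid\mathcal X_{k-\ell_{j+1}},\bar Y_j).$$
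We sum the first part over times and the second over lags.

The quantity $I'_{jk}$ is the sum of $I(\bar Y_j;\mathcal X_r\mid\mathcal X_{r-1})$ over $k-\ell_{j+1}<r\le k-\ell_j$. Each $r$ occurs for at most $\ell_{j+1}-\ell_j$ values of $k$. Therefore, by (A.5),
$$\sum_{j,k}I'_{jk}\le\sum_{j<J}(\ell_{j+1}-\ell_j)\,I(\bar Y_j;\mathcal X_m)\le\sum_{j<J}\frac{\rho\,\ell_{j+1}}{2\sigma_j^2}.$$
Since $\bar Y_{j+1}$ is part of $\bar Y_j$,
$$I''_{jk}\le\mathrm{Ent}(\eta_k\mid\mathcal X_{k-\ell_{j+1}},\bar Y_{j+1})-\mathrm{Ent}(\eta_k\mid\mathcal X_{k-\ell_j},\bar Y_j).$$
This telescopes, and so $\sum_jI''_{jk}\le\mathrm{Ent}(\eta_k)$. Summing (A.8) over $j$, we obtain
$$F_0-F_J\le\frac1{nm}\sum_k\mathrm{Ent}(\eta_k)+\sum_{j<J}\Big(\frac{\rho\,\ell_{j+1}}{2nm\sigma_j^2}+\sigma_j^2\kappa_jV\Big).$$
The infimum of the $j$th summand over $\sigma_j$ is $\sqrt{2\rho V/n}\,\sqrt{\kappa_j\ell_{j+1}/m}$. Inequality (A.4) completes the proof. ∎

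PROOF OF THEOREM 1. We may assume that $\Delta$ and $V$ are finite. Let $R\le2$ be the left side of the inequality in the theorem. Choose a deterministic index $l$ with $EH^2(\hat f_l,f_l^h)\le R$. Apply Lemma 6 with
$$s=\sqrt{\hat f_l},\qquad s_0=\sqrt{f_l^h},\qquad \eta_k=\hat\theta_k\circ\hat\theta_l^{-1}\in\Gamma .$$
Then $O_{\eta_k}s=\sqrt{\hat f_k}$ and $\rho\le R$. We bound $F_0$, $F_J$ and the entropies in turn.

For every density $g$ and every $\boldsymbol\theta$,
$$\frac1m\sum_k\mathrm{KL}(\tilde f_k,\theta_kg)=\frac1m\sum_k\mathrm{KL}(\theta_k^{-1}\tilde f_k,g_{\boldsymbol\theta})+\mathrm{KL}(g_{\boldsymbol\theta},g).$$
Hence (2) implies $\sum_k\int\tilde f_k\log\hat f_k\ge\sum_k\int\tilde f_k\log(\theta_kg)$. Take deterministic $g$ and $\boldsymbol\theta$ for which the sum defining $\Delta$ is finite. Using $\phi(z)\ge\frac12\log z$ and Jensen's inequality,
$$F_0\ge\frac1{4m}\sum_kE\int\tilde f_k\log\frac{\hat f_k}{w_k}\ge\frac1{4m}\sum_k\int f_k^h\log\frac{\theta_kg}{w_k}.$$
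Since $\int f_k^h\log(w_k/f_k^h)\le V/n$, it follows that $F_0\ge-\frac14(\Delta+V/n)$.

Next, $z_{ik}^J\le\int\sqrt{f_k^h\hat f_k}=1-\frac12H^2(\hat f_k,f_k^h)$, and $\phi(z)\le(z-1)/2$ for $z\ge0$. Therefore $F_J\le-R/4$.

Finally, (A.1) with $Q$ uniform on $\Gamma$ gives
$$\mathrm{Ent}(\eta_k)\le\frac n{32}EH^2(\eta_kf_l^h,f_k^h)+\Lambda .$$
Since $\eta_k\hat f_l=\hat f_k$, we have $H(\eta_kf_l^h,f_k^h)\le H(f_l^h,\hat f_l)+H(\hat f_k,f_k^h)$. Thus $m^{-1}\sum_k\mathrm{Ent}(\eta_k)\le nR/8+\Lambda$.

Inserting the three bounds in Lemma 6, we get
$$\frac R8\le\frac\Delta4+\frac V{4n}+\frac\Lambda n+D\sqrt{\frac{2RV}n}\le\frac\Delta4+\frac V{4n}+\frac\Lambda n+\frac R{16}+\frac{8D^2V}n.$$
Rearranging proves the theorem. ∎

The next two proofs share four elementary bounds. First, if $p\le Mq$, then
$$\mathrm{KL}(p,q)\le\chi^2(p,q):=\int\frac{(p-q)^2}q\le(1+\sqrt M)^2H^2(p,q).\tag{A.9}$$
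Second, if $f^\zeta$ is the convolution of $f$ with the law of a random vector $\zeta$, convexity and subadditivity give
$$H^2(f,f^\zeta)\le E\,\omega_f(\zeta)^2\le\bar\omega_f(h)^2\,E(1+|\zeta|/h)^2.\tag{A.10}$$
Third, under H2,
$$1+D^2\le C\big((mh^d)^{-1}+h^{-d_a}\big),\qquad h\le1.\tag{A.11}$$
For $a<1$ the integral in $D$ is bounded, and for $a>1$ one splits it at $\tau=h^{d/a}$. Fourth, since $y\log(1+1/y)\le\min(1,\sqrt y)$, for every $r>0$,
$$V\le(2r)^d+\sqrt n\max_k\int_{|x|>r}\sqrt{f_k^h}.\tag{A.12}$$

PROOF OF THEOREM 2. Put $f^h=K_h*f$. By (A.10), $H(f_k,f_k^h)=H(f,f^h)\le C\bar\omega_f(h)$. In view of Theorem 1 and (A.11), it remains to bound $\Delta$, $V$ and $\Lambda$.

Round the coordinates of $\mu_k$ toward zero to obtain $u_k\in h\mathbb Z^d$ with $|u_k|\le1$ and $|u_k-\mu_k|\le dh$. The form of $K_h$ gives $f_k^h\le e^d\,T_{u_k}f^h$. Convolution does not increase Hellinger distance, so $H(f_k^h,T_{u_k}f^h)\le d\,\bar\omega_f(h)$. By (A.9), $\Delta\le C\bar\omega_f(h)^2$.

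With $r_0=d+1$ we have $|X(t)|\le r_0$, and so $f_k^h(x)\le h^{-d}e^{-(|x|-r_0)/h}$. For $y\ge1$ and $h\le1$,
$$\frac y{2h}\ge\frac1{4h}+\frac1{8h}+\frac y8 .$$
Since $h^{-d/2}e^{-1/(8h)}$ is bounded, (A.12) with $r=r_0+1$ gives $V\le C+C\sqrt n\,e^{-1/(4h)}\le C$.

Every $\eta\in\Gamma$ is a translation $T_w$ with $w\in h\mathbb Z^d$ and $|w|\le2$. Put $u=w+\mu_l-\mu_k$, so that $|u|\le4$. By the triangle inequality and H5,
$$H^2(\eta f_l^h,f_k^h)\ge\tfrac12\omega_f(u)^2-4H^2(f,f^h)\ge c|u|^{2\gamma}-C\bar\omega_f(h)^2.$$
A translate of $h\mathbb Z^d$ has at most $(1+2jn^{-1/(2\gamma)}/h)^d$ points with $|u|\le jn^{-1/(2\gamma)}$. Summing over the shells $j=1,2,\dots$ yields
$$\Lambda\le Cn\bar\omega_f(h)^2+C\log(2+n^{-1/(2\gamma)}/h),$$
and (3) follows. ∎

PROOF OF THEOREM 3. Let $\xi$ have density $K_1$ and be independent of a variable $e$ with density $f$. By (A.10) with $\zeta=h\Sigma(t_k)^{-1}\xi$, we have $H(f_k,f_k^h)\le C\bar\omega_f(h)$. A volume bound gives $\#\Theta\le C(\sqrt n/h)^{d+d^2}$, so $\Lambda\le C\log(n/h)$.

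To bound $\Delta$, take $g=K_{Bh}*f$. Let $\theta_k(x)=u+Sx$ be an element of $\Theta$ within $h/\sqrt n$ of the true map at time $t_k$. Let $p$ be the density of $u+Se+h\xi$.

The divergence between a standard Laplace law and its translate by $y$ is $|y|+e^{-|y|}-1\le y^2/2$. Conditioning on $e$, we obtain
$$\mathrm{KL}(f_k^h,p)\le\frac{E|\mu_k-u+(\Sigma(t_k)-S)e|^2}{2h^2}\le\frac Cn .$$
The density $\theta_k^{-1}p$ is that of $e+hS^{-1}\xi$, and the density of $hS^{-1}\xi$ is at most $B^{2d}K_{Bh}$. Hence $\theta_k^{-1}p\le B^{2d}g$. By (A.10), both $\theta_k^{-1}p$ and $g$ are within Hellinger distance $C\bar\omega_f(h)$ of $f$. So (A.9) gives $\chi^2(p,\theta_kg)\le C\bar\omega_f(h)^2$. By (A.1) with $G=\log(p/\theta_kg)$,
$$\mathrm{KL}(f_k^h,\theta_kg)\le2\,\mathrm{KL}(f_k^h,p)+\chi^2(p,\theta_kg).$$
Therefore $\Delta\le C(1/n+\bar\omega_f(h)^2)$.

For $\beta=1/(2B^2)$, H4 gives $\int e^{\beta|x|}f_k^h\le C$. By the Cauchy–Schwarz inequality, the integral in (A.12) is at most $Ce^{-\beta r/4}$. Taking $r=(2/\beta)\log n$ gives $V\le C(\log n)^d$. If $f$ is supported in $[-1,1]^d$, the argument of the previous proof with $r_0=B(d+1)$ gives $V\le C$. The result now follows from Theorem 1 and (A.11). ∎

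For the lower bounds we use a reduction. In Example 3, (6) shows that $(U(t_1),\dots,U(t_m))$ converges in total variation to a vector of independent uniform variables as $v\to\infty$. The bound in H1 does not depend on $v\ge1$, and our losses are bounded. Consequently, for any finitely supported prior on admissible pairs $(\mu,f)$ with $2\|f\|_\infty\le A$, the minimax risk is at least the Bayes risk in the *independent model*. In that model all $nm$ errors $e_i(t_k)$ are independent with density $f$.

**Lemma 7.** *Let $f$ be supported in $[-1,1]^d$. There is $u$ with $|u|\le1$ for which the following holds in the independent model, when the $\mu_k$ are independent and uniform on $\{0,u\}$. Every estimator $\hat p$ of $f_k$, even one that uses $f$ and $(\mu_l)_{l\ne k}$, has Bayes risk $EH^2(\hat p,f_k)\ge1/(32n)$.*

PROOF OF LEMMA 7. Let $\mathbf e_1$ be the first coordinate vector. Since $\omega_f(2\mathbf e_1)=\sqrt2$, we have $\omega_f(\mathbf e_1)^2\ge1/2$. By continuity there is $u$ with $|u|\le1$ and $\omega_f(u)^2=1/(4n)$. Given the other means, the two possible laws of the data are at total variation distance at most $\sqrt n\,\omega_f(u)=1/2$. Also
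$$H^2(\hat p,f)+H^2(\hat p,T_uf)\ge\tfrac12\omega_f(u)^2.$$
Integrating against the minimum of the two laws shows that the Bayes risk is at least $\omega_f(u)^2/8$. ∎

PROOF OF THEOREM 4. The stated bandwidth satisfies $n^{-1/(2\alpha)}\le h\le n^{-1/(2+d)}$. The upper bound thus follows from (3) with $\gamma=1$. We show that each term of (5) is a lower bound, using the lemmas of Assouad and Fano [18].

*A family of densities.* Fix an even density $f_*$ supported in $[-1,1]^d$, such that $\sqrt{f_*}$ is smooth on $\mathbb R^d$ and $f_*$ equals a constant $c_1>0$ on $[-3/4,3/4]^d$. Fix a smooth $\psi\ne0$ supported in $(0,1)^d$, with $|\psi|\le c_1/2$, $\int\psi=0$ and $\int x\psi(x)\,dx=0$.

Let $1/b$ be an integer. Divide $[-1/2,1/2]^d$ into cubes of side $b$, indexed by their lower corners $z$, and put $\psi_z(x)=\psi((x-z)/b)$. For signs $\nu=(\nu_z)$ and $0<\varepsilon\le1/4$ let
$$f_\nu=f_*+\varepsilon\sum_z\nu_z\psi_z .$$
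These are uniformly bounded densities with mean zero. The function $\sqrt{f_\nu}-\sqrt{f_*}$ is bounded by $C\varepsilon$ and has Lipschitz constant at most $C\varepsilon/b$. Hence, with $C$ depending only on $d$,
$$\omega_{f_\nu}(u)\le C\min(|u|,1)+C\varepsilon\min(|u|/b,1).$$
We take $\varepsilon=b^\alpha/4$, so that (4) holds.

Changing one sign changes the density on one cube only, by a squared Hellinger distance of order $\varepsilon^2b^d$. With $\mu=0$, Assouad's lemma therefore gives the lower bound $c\varepsilon^2$ whenever a change of one sign moves the law of the data by at most $1/2$ in total variation.

*The second term.* In the independent model this condition holds if $nm\varepsilon^2b^d$ is small enough. Take $1/b=\lceil(Cnm)^{1/(2\alpha+d)}\rceil$ with $C$ large. This gives the lower bound $c(nm)^{-2\alpha/(2\alpha+d)}$.

*The third term.* For $a<1$ it is dominated by the first, so let $a>1$. Write
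$$f_\nu=\Big(f_*-\sum_z|\psi_z|\Big)+\sum_z\big[(1+\varepsilon\nu_z)\psi_z^++(1-\varepsilon\nu_z)\psi_z^-\big].$$
The function in the first parentheses is at least $f_*/2$. After normalization, this expresses $f_\nu$ as a mixture of densities $p_y\le Cb^{-d}$ that do not depend on $\nu$. Let $\pi_\nu$ be the vector of weights. A change of one sign moves $\pi_\nu$ by at most $C\varepsilon^2b^d$ in squared Hellinger distance.

Divide $(0,1]$ into $M=\lceil b^{-d/a}\rceil$ equal intervals, and give them independent labels with law $\pi_\nu$. On an interval with label $y$ put $e(t)=\Psi_y(U(t))$. Here $\Psi_y$ carries the uniform law to $p_y$, and $U$ is the process of Example 3 with $v=b^{-d}$, independent of the labels. Then $e(t)$ has density $f_\nu$.

Let $\tau=t-s$. If $s$ and $t$ lie in different intervals, (6) bounds the conditional density of $e(t)$ by $C\tau^{-a}$. If they lie in the same interval, then $b^{-d}\le\tau^{-a}$, and the bound is $Cb^{-d}(1+b^d\tau^{-a})\le2C\tau^{-a}$. So the process belongs to $\mathcal P$.

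The data depend on $\nu$ only through $nM\le2nb^{-d/a}$ independent labels. The condition for Assouad's lemma therefore holds if $n\varepsilon^2b^{d_a}$ is small enough. Taking $1/b=\lceil(Cn)^{1/(2\alpha+d_a)}\rceil$ with $C$ large gives the third term.

*The first term.* For $\alpha=1$ use Lemma 7 with $f=f_*$. For $\alpha<1$, let $N=\lfloor\varepsilon/b\rfloor$ and $u_r=rb\,\mathbf e_1$ for $0\le r<N$.

Choose the signs independently and uniformly. For each $1\le r<N$ there are at least $\frac34b^{-d}$ pairs of cubes with corners $z$ and $z+u_r$. These pairs form disjoint paths, so the products $\nu_z\nu_{z+u_r}$ are independent uniform signs. By Hoeffding's inequality, the probability that fewer than a quarter of them are negative is at most $\exp(-cb^{-d})$. For small $b$, a union bound over $r$ gives a fixed $\nu$ such that
$$H^2(T_{u_r}f_\nu,T_{u_{r'}}f_\nu)\ge c\varepsilon^2,\qquad r\ne r'.\tag{A.13}$$
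Take $f=f_\nu$ and regard it as known.

Let $\bar f=(1-\varepsilon^2)f_*+\varepsilon^24^{-d}\,\mathbb 1_{[-2,2]^d}$. Since $|u_r|\le\varepsilon$, both $\sqrt{T_{u_r}f}$ and $\sqrt{\bar f}$ are uniformly within $C\varepsilon$ of $\sqrt{f_*}$. Also $\sqrt{\bar f}\ge c\varepsilon$ on $[-2,2]^d$. It follows that $|T_{u_r}f-\bar f|\le C\varepsilon\sqrt{\bar f}$, and so $\mathrm{KL}(T_{u_r}f,\bar f)\le C\varepsilon^2$.

In the independent model, let the $\mu_k$ be independent and uniform on $\{u_r\}$. The mutual information between $\mu_k$ and the data is then at most $Cn\varepsilon^2$. By Fano's lemma and (A.13), the Bayes risk for each $f_k$ is at least $c\varepsilon^2$, provided that
$$Cn\varepsilon^2+\log2\le\tfrac12\log N.\tag{A.14}$$
Take $1/b=\lceil(n/(c'\log n))^{1/(2\alpha)}\rceil$. Then $n\varepsilon^2\asymp c'\log n$, and $\log N\ge\frac{1-\alpha}{4\alpha}\log n$ for large $n$. For small $c'$, (A.14) holds and we obtain the lower bound $c(\log n)/n$.

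If (4) is not imposed, we may instead keep $\varepsilon=1/4$ and take $b$ small enough for (A.13) and (A.14). This proves Remark 5. ∎

PROOF OF THEOREM 5. For any estimator of the form $\hat f_k=T_{\hat\mu_k}\hat g$, put $\delta_k=\hat\mu_k-\mu_k$. Then $H(\hat f_k,f_k)=H(\hat g,T_{-\delta_k}f)$, and the triangle inequality gives
$$\omega_f(\delta_k-\delta_l)\le H(\hat f_k,f_k)+H(\hat f_l,f_l).$$
Hence
$$\mathcal M(\hat\mu)\le4\mathcal R.\tag{A.15}$$

(i) For $n\ge100$ we have $h\le n^{-1/2}\le1/(2\log n)$. Also $\bar\omega_f(h)^2\le L^2/n$, $mh^d\ge1$ and $d_a=0$. The two bounds follow from (A.15) and (3), with $\gamma=1$ and $\gamma=\alpha$ respectively.

(ii) Use the independent model and the prior of Lemma 7. For $k\ne l$, apply that lemma to $\hat p=T_{\hat\mu_k-\hat\mu_l+\mu_l}f$. It gives $E\,\omega_f(\delta_k-\delta_l)^2\ge1/(32n)$. At least half of the pairs $(k,l)$ have $k\ne l$, and the assertion follows.

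(iii) Let $k-l\ge m/4$, and let $Z_i$ be the first coordinate of $e_i(t_k)-e_i(t_l)$. The $Z_i$ are independent, centered and bounded by $2$. Given $e_i(t_l)$, the first coordinate of $e_i(t_k)$ has density at most $2^{d-1}\kappa(1/4)$, so $\operatorname{Var}Z_i\ge c$. Their average therefore satisfies $E\bar Z^2\ge c/n$ and $E\bar Z^4\le C/n^2$.

By the Paley–Zygmund inequality, $P(|\bar Z|\ge c/\sqrt n)\ge c$. With H5 this gives
$$E\,\omega_f\big(\bar e_n(t_k)-\bar e_n(t_l)\big)^2\ge cn^{-\gamma}.$$
At least a quarter of all pairs satisfy $|k-l|\ge m/4$. Thus $\mathcal M(\bar X_n)\ge cn^{-\gamma}$, and (A.15) gives the bound on $\mathcal R$. ∎
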